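# Identifiability in Wasserstein Dictionary Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In *Wasserstein dictionary learning*, each of $n$ observed measures on $\mathbb R^d$ is a Wasserstein-2 barycenter of the same $p$ unknown atoms, with unknown weights. We ask whether the observations determine the atoms and weights. When all weights are positive, the corresponding linear model is never identifiable. We show that the Wasserstein model typically is, through three main results. First, for any positive weights in general position, *a Baire-generic dictionary is identifiable if and only if $d\ge2$, $p\ge3$ and $n\ge p+1$*. This follows from an explicit criterion for finitely supported atoms: the coupling between any two atoms must change with the weights. Second, when atoms and data are point clouds of equal size, a similar criterion shows that *$2p$ barycenters suffice*. It holds almost surely for large samples from generic Gaussians. Third, for generic finitely supported atoms and $d\ge p$, we give a *polynomial-time algorithm that recovers the dictionary from exact data*. None of these results needs sparse weights or observations near the atoms.

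## 1 Introduction

Images, documents and entire datasets are often represented as probability measures. A collection of such measures can be summarized by writing each as a Wasserstein barycenter of a few learned atoms. This approach has been used in imaging (Schmitz et al., 2018), topic modeling (Xu et al., 2018), time series analysis (Cheng et al., 2023) and domain adaptation (Montesuma et al., 2023). The atoms are then read as prototypes, topics or latent states, which is justified only if the data determine them.

Let $\mathcal P_2$ be the space of probability measures on $\mathbb R^d$ with finite second moment, with the metric given by $W_2^2(\rho,\sigma)=\min\mathbb E\|U-V\|^2$ over couplings of $U\sim\rho$ and $V\sim\sigma$. Let $\Delta^p$ be the probability simplex, where $p\ge2$. For a *dictionary* $\mu=(\mu_1,\dots,\mu_p)\in\mathcal P_2^p$ and $\lambda\in\Delta^p$, the set of barycenters is
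$$\operatorname{Bar}(\mu,\lambda)=\operatorname*{arg\,min}_{\rho\in\mathcal P_2}\ \sum_{i=1}^p\lambda_iW_2^2(\rho,\mu_i).\tag{1}$$
A *model* is a pair $(\mu,\Lambda)$, where $\Lambda$ is an $n\times p$ matrix with rows $\lambda_j\in\Delta^p$. Given data $\nu=(\nu_1,\dots,\nu_n)$, Wasserstein dictionary learning (WDL) minimizes
$$\sum_{j=1}^n\ \inf_{\rho\in\operatorname{Bar}(\mu,\lambda_j)}W_2^2(\rho,\nu_j)\tag{2}$$
over models. A model *explains* $\nu$ if $\nu_j\in\operatorname{Bar}(\mu,\lambda_j)$ for all $j$. The data *identify* the model if it is the only one that explains them, up to relabeling the atoms. Competing models may use arbitrary atoms in $\mathcal P_2$ and may have zero weights. A model is *identifiable* if all data that it explains identify it.

We study the case in which all true weights are positive. In a vector space, the data then lie inside the simplex spanned by the atoms, and its vertices can be moved without losing any observation. The same happens for measures on the line, where barycenters average quantile functions. In higher dimensions a barycenter also selects a coupling of the atoms, and that coupling depends on the weights. We show that this dependence removes the ambiguity.

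**Main Contributions:**

1. Theorem 1 determines exactly when a generic dictionary is identifiable. The conditions are $d\ge2$, $p\ge3$ and $n\ge p+1$, and the weight vectors may be arbitrarily close to one another. Theorem 2 gives an explicit criterion for finitely supported atoms.
2. When atoms and data are uniform point clouds of the same size, Theorem 3 gives identifiability from $2p$ barycenters. Corollary 2 verifies its hypothesis for randomly sampled atoms.
3. Theorem 4 recovers generic finitely supported atoms and their weights in polynomial time when $d\ge p$.

### 1.1 Related Work

Agueh & Carlier (2011) introduced Wasserstein barycenters and related them to multi-marginal transport. Anderes et al. (2016) described the finitely supported case. When the dictionary is known, Bonneel et al. (2016) fit the weights numerically. Werenski et al. (2022) recover them by reading the first-order condition for (1) as a linear constraint on $\lambda$. Our proofs use this constraint with the atoms also unknown.

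Earlier analyses of an unknown dictionary mostly concern non-uniqueness. Cheng et al. (2023) describe it on the line, and Mueller et al. (2023) describe it for data on a geodesic. Both add a regularizer to select a solution. Mallery et al. (2026) study algorithms and sample complexity for a linearized model, and examine atom recovery numerically. We know of no earlier identifiability theorem or exact recovery guarantee for (2) with positive weights.

Linear factorizations are identifiable under separability or related conditions, which place observations on the boundary of the simplex (Donoho & Stodden, 2003; Arora et al., 2012; Fu et al., 2019). Our weights are interior. The factor two in Theorem 3, and the counting of cycles in its proof, have counterparts in unlabeled sensing (Unnikrishnan et al., 2018). Our use of lattice reduction follows Lagarias & Odlyzko (1985) and, for unknown correspondences, Hsu et al. (2017).

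## 2 Identifiability of the Dictionary

### 2.1 Barycenters as Couplings

Call a coupling $\pi$ of $X_1\sim\mu_1,\dots,X_p\sim\mu_p$ *optimal for $\lambda$* if it maximizes $\mathbb E\|\sum_i\lambda_iX_i\|^2$. The following characterization is known (Agueh & Carlier, 2011; Anderes et al., 2016). A short proof is included in Supplementary Material Section B.1.

**Proposition 1.** *The barycenters are exactly the laws $\nu$ of $Z=\sum_i\lambda_iX_i$ under optimal couplings. If $\lambda_i>0$, then $(Z,X_i)$ is an optimal transport plan and $X_i=T_i(Z)$ for a map $T_i$. In particular,*
$$\sum_{i:\lambda_i>0}\lambda_iT_i=\operatorname{Id}\quad\nu\text{-almost everywhere.}\tag{3}$$

Let $\pi_j$ be an optimal coupling that generates $\nu_j$, and let $\pi_j^{ii'}$ be the law of $(X_i,X_{i'})$ under $\pi_j$. We measure how this law changes between two observations by the total variation distance
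$$\theta^{ii'}_{jj'}=\sup_E\big|\pi_j^{ii'}(E)-\pi_{j'}^{ii'}(E)\big|.$$
Some change is necessary for identifiability.

**Proposition 2.** *Let $\Lambda$ have positive entries. If $\pi_j^{ii'}$ does not depend on $j$ for some $i\ne i'$, then a continuum of models with positive weights explain the data.*

The proof is in Section B.2. Our first main result requires only the following assumption.

**A1:** The entries of $\Lambda$ are positive and its $p\times p$ minors, if any, are nonzero.

**Theorem 1.** *Let $\Lambda$ satisfy **A1**, and let $\mathcal I$ be the set of dictionaries $\mu$ for which $(\mu,\Lambda)$ is identifiable. If $d\ge2$, $p\ge3$ and $n\ge p+1$, then $\mathcal I$ is a dense $G_\delta$ subset of $\mathcal P_2^p$. Otherwise $\mathcal I$ is empty.*

The proof is in Section B.4. It rests on the criterion stated next.

### 2.2 A Criterion for Finitely Supported Atoms

Let $\mu_i=\sum_{u=1}^{m_i}a_{iu}\delta_{x_{iu}}$, with $m_i\ge2$ distinct points and positive masses. Put $a_{\max}=\max a_{iu}$ and $N=1+\sum_i(m_i-1)$. Let $a\in\mathbb R^N$ list the number $1$ and the masses $a_{iu}$ with $u<m_i$.

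**A2:** No nonzero integer vector with entries at most $(2N)^{2N}$ in absolute value is orthogonal to $a$.

**A3:** The coordinates of the points $x_{iu}$ are algebraically independent over the field $\mathbb Q(\Lambda)$ generated by the weights.

**A2** excludes finitely many hyperplanes of masses. **A3** holds for Lebesgue-almost all locations.

**Theorem 2.** *Suppose that **A1**–**A3** hold and $n\ge p$. Then each optimal coupling $\pi_j$ is unique, and the following hold.*

*(a) Suppose that for every $i\ne i'$, every set of $n-p+1$ observations contains two, $j$ and $j'$, with*
$$\theta^{ii'}_{jj'}>4a_{\max}\lfloor (p-1)/d\rfloor.\tag{4}$$
*Then $(\mu,\Lambda)$ is identifiable.*

*(b) Let $d\ge p$. Up to relabeling, $(\mu,\Lambda)$ is the only model with positive weights that explains the data if and only if $\pi_j^{ii'}$ depends on $j$ for every $i\ne i'$.*

The proof, in Section B.3, has two steps. Equation (3) and **A2** force each competing atom to be the law of a fixed linear combination $\sum_ig_iX_i$, under every $\pi_j$ for which that atom has positive weight. Condition (4) then allows only one nonzero coefficient.

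### 2.3 Theorem 2 for Discretized Gaussians

The right side of (4) vanishes as a discretization is refined, so a qualitative condition on the limit suffices.

**Definition 1.** A model *slides* if $\pi_j^{ii'}\ne\pi_{j'}^{ii'}$ for all $i\ne i'$, all $j\ne j'$ and all choices of optimal couplings.

For Gaussians, sliding follows from a failure of compatibility in the sense of Panaretos & Zemel (2020). Write $T_i^{h}$ for the optimal map from atom $i$ to atom $h$.

**Corollary 1.** *Let $\mu_i=\mathcal N(0,S_i)$ with $S_i$ positive definite. Suppose that for every $i\ne i'$ there is an $h$ with $T_i^{i'}\ne T_h^{i'}\circ T_i^h$. This holds for almost all covariances when $d\ge2$ and $p\ge3$.*

*Then $(\mu,\Lambda)$ slides for almost every $\Lambda$. For such a $\Lambda$ satisfying **A1** with $n\ge p+1$, let $\mu^\ell\to\mu$ be finitely supported dictionaries satisfying **A2** and **A3**, with $a_{\max}\to0$. Then $(\mu^\ell,\Lambda)$ is identifiable for all large $\ell$.*

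The proof is in Section B.5.

## 3 Point Clouds and Sampled Measures

Empirical measures have equal masses and violate **A2**. For them it is common to restrict (1) to *$m$-point clouds*, that is, uniform measures on $m$ points counted with multiplicity (Cuturi & Doucet, 2014; Montesuma et al., 2023). We call the restricted minimizers *$m$-point barycenters*.

List the points of atom $i$ as the rows of $\mathbf X_i\in\mathbb R^{m\times d}$. As shown in Section B.1, an $m$-point barycenter has the form
$$\mathbf Y_j=\sum_{i=1}^p\lambda_{ji}P_{ji}\mathbf X_i,\tag{5}$$
where the permutation matrices $P_{ji}$ maximize the Frobenius norm of the right side. In this setting $\pi_j$ denotes the uniform measure on the rows of $(P_{j1}\mathbf X_1,\dots,P_{jp}\mathbf X_p)$. Thus $m\theta^{ii'}_{jj'}$ counts the points of atom $i$ whose partner in atom $i'$ differs between observations $j$ and $j'$.

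**A4:** The weights are positive, and the $\lambda_{ji}$ with $i<p$ are algebraically independent over $\mathbb Q$.

This holds for almost every $\Lambda$.

**Theorem 3.** *Let $p\ge3$ and $n\ge2p$. Suppose that **A3** and **A4** hold and that*
$$m\,\theta^{ii'}_{jj'}>2n\lfloor n(p-1)/d\rfloor\quad\text{for all }i\ne i',\ j\ne j'.\tag{6}$$
*Then the data (5) determine the atoms and weights up to relabeling. This holds among models of $m$-point clouds with $m$-point barycenters, and also against arbitrary models with barycenters (1).*

The proof is in Section B.6. It does not use optimality of the permutations, so it also covers stationary points returned by local solvers. The threshold in (6) does not depend on $m$, which gives the following.

**Corollary 2.** *Let $p\ge3$, let $\Lambda$ have $2p$ rows and satisfy **A4**, and let $\sigma$ be a dictionary of absolutely continuous measures such that $(\sigma,\Lambda)$ slides. Let $\mathbf X_i$ consist of the first $m$ terms of an i.i.d. sequence from $\sigma_i$, independently over $i$. Almost surely, the conclusion of Theorem 3 holds for all large $m$.*

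By Corollary 1, this applies to almost all Gaussian dictionaries in every dimension $d\ge2$. Identifiability also gives consistency when the data are observed through samples.

**Corollary 3.** *Suppose that $\nu$ identifies $(\mu,\Lambda)$. In (2), replace each $\nu_j$ by the empirical measure of $\ell$ i.i.d. samples. Let $(\mu^\ell,\Lambda^\ell)$ have uniformly bounded second moments and loss at most that of $(\mu,\Lambda)$. Almost surely, after relabeling, $\Lambda^\ell\to\Lambda$ and $\mu_i^\ell\to\mu_i$ weakly.*

Both corollaries are proved in Section B.7.

## 4 Recovering the Dictionary

We return to the atoms of Section 2.2. When $d\ge p$, the following holds outside a proper algebraic set of locations (see the proof of Lemma 3).

**A5:** Each optimal coupling $\pi_j$ is unique. Any $p$ vectors $x_{iu}-x_{iv}$ with $u\ne v$, one from each atom, are linearly independent.

Under **A2** and **A5**, each $\nu_j$ has exactly $N$ points. Algorithm 1 uses integer relations among the masses to evaluate every combination $\sum_i\lambda_{ji}X_i$ on the support of the single coupling $\pi_1$. It then separates the atoms by linear algebra. It never computes a barycenter, which is NP-hard in general (Altschuler & Boix-Adserà, 2022).

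> **Algorithm 1: Recover $(\mu,\Lambda)$**
>
> **Input:** masses $w_j\in\mathbb Q^N$ and support points $\mathbf Y_j\in\mathbb Q^{N\times d}$ of each $\nu_j$.
>
> 1. For each $j$ and $s$, use lattice reduction to find a short nonzero integer vector $(c_0,\bar c)$ with $c_0w_{js}+\bar c^{\top}w_1=0$. Let $-\bar c^{\top}/c_0$ be row $s$ of a matrix $R_j$.
> 2. Set $\mathbf Z_j=R_j^\top\mathbf Y_j$ and $V=\operatorname{span}\{\mathbf Z_1,\dots,\mathbf Z_n\}$. Let $K_{st}$ be the subspace of matrices in $V$ whose rows $s$ and $t$ agree. Set $U=\{0\}$.
> 3. While $U\ne V$:
>    - Set $W=V$. For each pair $(s,t)$, replace $W$ by $W\cap K_{st}$ unless this intersection is contained in $U$.
>    - Record the element of $W$ that lies in the affine hull of the $\mathbf Z_j$, and set $U=U+W$.
>
> **Return** the measures that put masses $w_1$ on the rows of the recorded matrices, and the coordinates of the $\mathbf Z_j$ in the basis formed by these matrices.

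**Theorem 4.** *Let the model be rational, with $\Lambda$ positive and of rank $p$, and suppose that **A2** and **A5** hold. Algorithm 1 returns $(\mu,\Lambda)$ up to relabeling, in time polynomial in the bit length of its input.*

The proof is in Section B.8. Rational masses can satisfy **A2**. If the free masses are independent and each is uniform on $2^B$ values, a union bound shows that **A2** fails with probability at most $(2(2N)^{2N}+1)^N2^{-B}$. Hence $O(N^2\log N)$ random bits per mass suffice.

## 5 Conclusion

The known ambiguities of WDL, on the line and along geodesics, arise because the coupling of the atoms does not depend on the weights. With at least three atoms in at least two dimensions, a generic dictionary is determined by $p+1$ interior barycenters, and this number is optimal.

**Future Work and Open Questions:** Theorem 1 concerns Baire category. It does not decide exact identifiability within a class of densities, such as undiscretized Gaussians. For point clouds, the minimal number of observations lies between $p+1$ and $2p$. Corollary 3 gives no rate, and Algorithm 1 needs exact data. Efficient recovery under noise, or for equal masses, remains open.

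---

# Supplementary Material

## A Precise Statements of Technical Results

We use three classical results.

**Fact 1** (elimination; Eisenbud, 1995, Chapter 14). *Let $f_1,\dots,f_r\in\mathbb Q[y,\beta]$ be homogeneous in the variables $\beta$. The complex $y$ for which they have a common zero $\beta\ne0$ form the zero set of a family of rational polynomials.*

**Fact 2** (Lenstra et al., 1982; Schrijver, 1986, Chapters 5–6). *Given a nonzero $w\in\mathbb Q^{N+1}$, one can find in polynomial time a nonzero integer vector orthogonal to $w$ whose length is at most $2^{N/2}$ times the minimum possible.*

**Fact 3** (Agueh & Carlier, 2011; Panaretos & Zemel, 2020). *For positive definite $S,S'$, the optimal map from $\mathcal N(0,S)$ to $\mathcal N(0,S')$ is $S^{-1/2}(S^{1/2}S'S^{1/2})^{1/2}S^{-1/2}$. Its cost is $\operatorname{Tr}S+\operatorname{Tr}S'-2\operatorname{Tr}(S'^{1/2}SS'^{1/2})^{1/2}$. The barycenter of such Gaussians is unique and is a nondegenerate centered Gaussian.*

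The first lemma bounds how many linear equations generic points can satisfy.

**Lemma 1.** *Let the entries of $\mathbf X\in\mathbb R^{M\times d}$ be algebraically independent over a field $K\subset\mathbb R$. Let $H$ have entries in an extension $K'\subset\mathbb R$ of transcendence degree at most $t$ over $K$. If $H\mathbf X=0$, then $\operatorname{rank}H\le\lfloor t/d\rfloor$.*

*Proof.* The kernel of $H$ has a basis over $K'$. Hence the entries of $\mathbf X$ lie in a field generated over $K'$ by $d(M-\operatorname{rank}H)$ numbers. Therefore $Md\le t+d(M-\operatorname{rank}H)$. ∎

Write $M_2(\rho)$ for the second moment, and $C(\rho,\sigma)=\max\mathbb E\langle U,V\rangle$ over couplings of $\rho$ and $\sigma$. Expanding the squares shows that (1) is equivalent to maximizing
$$\Phi_{\mu,\lambda}(\rho)=\sum_i\lambda_iC(\rho,\mu_i)-\tfrac12M_2(\rho).$$

**Lemma 2.** *(a) Let $\mu^\ell\to\mu$ in $W_2$, and let $\pi^\ell$ be couplings of $\mu^\ell$ that are optimal for $\lambda$. A subsequence converges in $W_2$ to an optimal coupling of $\mu$. The same holds for the couplings defined by (5) when the $\mu^\ell$ consist of $m_\ell$-point clouds and $m_\ell\to\infty$.*

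*(b) In either case, if $(\mu,\Lambda)$ slides, then every $\theta^{ii'}_{jj'}$ with $i\ne i'$ and $j\ne j'$ has a positive lower limit along the sequence.*

*(c) Let $\sigma_i^\ell\to\sigma_i$ weakly with bounded second moments, and let $\lambda^\ell\to\lambda$. If $\rho^\ell\in\operatorname{Bar}(\sigma^\ell,\lambda^\ell)$ and $\rho^\ell\to\rho$ in $W_2$, then $\rho\in\operatorname{Bar}(\sigma,\lambda)$.*

*Proof.* (a) The $\pi^\ell$ are tight and their marginals converge in $W_2$. So a subsequence converges in $W_2$ to a coupling $\pi$ of $\mu$. Let $\pi^*$ be optimal for $\mu$. Gluing it to optimal plans from $\mu_i$ to $\mu_i^\ell$ gives couplings of $\mu^\ell$ that converge to $\pi^*$. For clouds, approximate $\pi^*$ by $m_\ell$-point clouds instead, and match their marginals optimally to the $\mu_i^\ell$ by permutations. The objective is $W_2$-continuous, so $\pi$ is at least as good as $\pi^*$.

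(b) This follows from (a) and the weak lower semicontinuity of total variation.

(c) By gluing, $|C(\rho,\tau)-C(\tilde\rho,\tau)|\le W_2(\rho,\tilde\rho)M_2(\tau)^{1/2}$. If $\tilde\rho$ is supported in the centered ball of radius $r$, then also $|C(\tilde\rho,\tau)-C(\tilde\rho,\tau')|\le rW_1(\tau,\tau')$. The hypotheses imply $W_1(\sigma_i^\ell,\sigma_i)\to0$. Approximating $\rho$ by compactly supported measures therefore gives $C(\rho^\ell,\sigma_i^\ell)\to C(\rho,\sigma_i)$. The same holds with a fixed first argument. Hence, for each $\rho'$, the inequality $\Phi_{\sigma^\ell,\lambda^\ell}(\rho^\ell)\ge\Phi_{\sigma^\ell,\lambda^\ell}(\rho')$ passes to the limit. ∎

For finitely supported atoms, regard couplings as measures on $\Omega=\prod_i\{1,\dots,m_i\}$, and set $X_i(s)=x_{i,s_i}$. Let $\mathcal A$ be the $N$-dimensional space of *additive* functions $s\mapsto\sum_if_i(s_i)$. Let $b(s)\in\{0,1\}^N$ list the number $1$ and the indicators of $s_i=u$ for $u<m_i$.

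Each $f\in\mathcal A$ equals $\langle\hat f,b(\cdot)\rangle$ for a unique $\hat f\in\mathbb R^N$. The marginal constraints read $\sum_s\pi(s)b(s)=a$, so $f$ has mean $\langle\hat f,a\rangle$ under every coupling. Let $\Gamma_j$ be the support of $\pi_j$, and let $B_j$ have columns $b(s)$, $s\in\Gamma_j$. We will use Hadamard's bound: a $0/1$ determinant of order at most $N$ has absolute value at most $N^{N/2}$.

**Lemma 3.** *Let $\lambda_j$ be positive.*

*(a) Under **A3**, the optimal coupling $\pi_j$ is unique.*

*(b) If $\pi_j$ is unique and **A2** holds, then $B_j$ is square and invertible. Equivalently, every function on $\Gamma_j$ has a unique additive extension to $\Omega$.*

*Proof.* (a) Let $\Gamma$ be the support of an optimal coupling $\pi$. Let $\kappa$ be a rational signed measure on $\Gamma$ with zero marginals. Since $\pi\pm\varepsilon\kappa$ are couplings for small $\varepsilon$,
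$$\sum_{i\ne i'}\lambda_{ji}\lambda_{ji'}\sum_{u,v}\kappa^{ii'}(u,v)\langle x_{iu},x_{i'v}\rangle=0.$$
By **A3**, all pair marginals $\kappa^{ii'}$ vanish. Such $\kappa$ span the orthogonal complement of $\mathcal A|_\Gamma$. Hence every function of two coordinates agrees on $\Gamma$ with an additive function.

It follows that $\mathcal A|_\Gamma$ is closed under products. It also contains the constants and separates points, so it is all of $\mathbb R^\Gamma$. Thus the vectors $b(s)$, $s\in\Gamma$, are independent. Applying this to the average of two optimal couplings shows that they coincide. Taking a basis of measures $\kappa$ for each $\Gamma$, we see that the argument excludes only the zeros of finitely many nonzero polynomials in the locations.

(b) A unique optimum is a vertex, so $B_j$ has independent columns. If it had fewer than $N$, Cramer's rule would give a nonzero integer vector orthogonal to them with entries bounded by $N^{N/2}$. This vector would be orthogonal to $a$, contradicting **A2**. ∎

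## B Proofs of Theoretical Results

### B.1 Proof of Proposition 1

With $\bar X=\sum_i\lambda_iX_i$, every joint law of $(Z,X_1,\dots,X_p)$ satisfies
$$\sum_i\lambda_i\mathbb E\|Z-X_i\|^2=\mathbb E\|Z-\bar X\|^2+\sum_i\lambda_iM_2(\mu_i)-\mathbb E\|\bar X\|^2.$$
By gluing, (1) amounts to minimizing the left side over joint laws with $X_i\sim\mu_i$. The minimum is attained exactly when $Z=\bar X$ and the coupling of the $X_i$ is optimal. At a minimum, each plan $(Z,X_i)$ with $\lambda_i>0$ is optimal.

Glue these plans again, making the $X_i$ conditionally independent given $Z$. The left side is unchanged, so $Z=\bar X$ still holds. Therefore $\sum_i\lambda_i^2\operatorname{Cov}(X_i\mid Z)=0$, and each plan with $\lambda_i>0$ is induced by a map. ∎

Between $m$-point clouds, optimal plans can be taken to be permutations by Birkhoff's theorem. The same identity then gives (5), and shows that each $P_{ji}$ is an optimal matching between $\mathbf Y_j$ and $\mathbf X_i$.

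### B.2 Proof of Proposition 2

Let $\mu_i'$ be the law of $(1-\varepsilon)X_i+\varepsilon X_{i'}$ under the common pair coupling. Set
$$\lambda'_{ji}=\frac{\lambda_{ji}}{1-\varepsilon},\qquad\lambda'_{ji'}=\lambda_{ji'}-\frac{\varepsilon\lambda_{ji}}{1-\varepsilon},$$
and leave the other atoms and weights unchanged. For small $\varepsilon>0$, each new row is positive and sums to one. By gluing,
$$C(\rho,\mu_i')\le(1-\varepsilon)C(\rho,\mu_i)+\varepsilon C(\rho,\mu_{i'}).$$
By Proposition 1, $\pi_j$ attains equality at $\rho=\nu_j$. Thus $\Phi_{\mu',\lambda_j'}\le\Phi_{\mu,\lambda_j}$, with equality at the maximizer $\nu_j$. So $(\mu',\Lambda')$ explains the data, and different $\varepsilon$ give different $\Lambda'$. The argument also applies to $m$-point barycenters. ∎

### B.3 Proof of Theorem 2

Uniqueness of $\pi_j$ is Lemma 3(a). Let $(\mu',\Lambda')$ explain the data, and put $Z_j=\sum_i\lambda_{ji}X_i\in\mathcal A^d$.

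*Step 1: competing atoms are linear combinations.* When $\lambda'_{jk}>0$, Proposition 1 gives a map $T'_{jk}$ from $\nu_j$ to $\mu_k'$. In particular, $\mu_k'$ has finite support. For each of its points $y$, let $f_{jky}\in\mathcal A$ be the additive extension of the indicator of
$$\{s\in\Gamma_j:T'_{jk}(Z_j(s))=y\}.$$
Its mean is $\langle\hat f_{jky},a\rangle=\mu_k'(\{y\})$. If also $\lambda'_{j'k}>0$, then
$$\det B_j\,\det B_{j'}\,(\hat f_{jky}-\hat f_{j'ky})$$
is orthogonal to $a$. By Cramer's rule it is an integer vector with entries bounded by $2N^N$, so it vanishes by **A2**. Thus $f_{jky}=f_{ky}$ does not depend on $j$.

Set $F_k=\sum_yy f_{ky}\in\mathcal A^d$, and set $F_k=0$ if column $k$ of $\Lambda'$ is zero. Whenever $\lambda'_{jk}>0$, we have $F_k=T'_{jk}\circ Z_j$ on $\Gamma_j$. By (3),
$$\sum_k\lambda'_{jk}F_k=\sum_i\lambda_{ji}X_i$$
on $\Gamma_j$, and hence on $\Omega$ by Lemma 3(b).

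The $X_i$ are linearly independent, being nonconstant functions of different coordinates. Since $\Lambda$ has rank $p$, the span of $F_1,\dots,F_p$ contains the span of $X_1,\dots,X_p$, and therefore equals it. So there is an invertible $G$ with
$$F_k=\sum_iG_{ki}X_i,\qquad\Lambda=\Lambda'G.$$
It follows that $\Lambda'$ has rank $p$, and then $\Lambda'G\mathbf 1=\Lambda'\mathbf 1$ gives $G\mathbf 1=\mathbf 1$. Each column of $\Lambda'$ is a nonzero vector in the range of $\Lambda$. By **A1**, it has at least $n-p+1$ nonzero entries.

*Step 2: each combination has one term.* Suppose that row $k$ of $G$, denoted $g$, has $g_i\ne0$ and $g_{i'}\ne0$ with $i\ne i'$. Under the hypothesis of (a), choose $j,j'$ satisfying (4) with $\lambda'_{jk},\lambda'_{j'k}>0$. The function $F_k$ has law $\mu_k'$ under both $\pi_j$ and $\pi_{j'}$. We can therefore couple $s\sim\pi_j$ and $t\sim\pi_{j'}$ so that
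$$\sum_hg_h(x_{h,s_h}-x_{h,t_h})=0\quad\text{almost surely.}\tag{7}$$
Write $\theta=\theta^{ii'}_{jj'}$. Since $\mathbb P(s_i\ne t_i)+\mathbb P(s_{i'}\ne t_{i'})\ge\theta$, we may assume $\mathbb P(s_i\ne t_i)\ge\theta/2$.

Form a graph on $\{1,\dots,m_i\}$ with an edge $\{s_i,t_i\}$ for each outcome of positive probability in which $s_i\ne t_i$. It has at least $\theta/(2a_{\max})$ non-isolated vertices. A spanning forest therefore has at least $\theta/(4a_{\max})$ edges.

Choose one equation (7) for each forest edge. These equations in the locations are linearly independent, since their coefficients on atom $i$ form $g_i$ times the signed incidence matrix of a forest. The coefficients lie in $\mathbb Q(g)$, which has transcendence degree at most $p-1$ because $\sum_hg_h=1$. Lemma 1 gives $\theta/(4a_{\max})\le\lfloor(p-1)/d\rfloor$, contradicting (4).

Hence each row of $G$ has one nonzero entry. Since $G$ is invertible and $G\mathbf 1=\mathbf 1$, it is a permutation matrix. This proves (a).

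In (b), all $\lambda'_{jk}$ are positive, so Step 2 may use any $j,j'$. The right side of (4) is zero, which gives sufficiency. Necessity is Proposition 2. ∎

### B.4 Proof of Theorem 1

*The negative cases.* If $n\le p$, the data themselves can serve as atoms, with weights in $\{0,1\}$. If $d=1$, the quantile coupling maximizes every $\mathbb EX_iX_{i'}$, so it is optimal for all weights. If $p=2$, the same is true of any fixed optimal plan between the two atoms. Proposition 2 applies in the last two cases.

From now on let $d\ge2$, $p\ge3$ and $n\ge p+1$.

*Sliding dictionaries are dense.* Fix $i\ne i'$ and $j\ne j'$. By Lemma 2(a), the dictionaries for which $\pi_j^{ii'}\ne\pi_{j'}^{ii'}$ for all optimal choices form an open set. There are finitely many such sets, so it suffices to show that each is dense.

We first construct one member. By **A1**, the rows $\lambda_j$ and $\lambda_{j'}$ are not proportional. After possibly exchanging $i$ and $i'$, there is therefore an $h\notin\{i,i'\}$ with $\lambda_{jh}/\lambda_{ji}\ne\lambda_{j'h}/\lambda_{j'i}$. Choose $v_i,v_{i'},v_h$ at mutual angles $2\pi/3$. Take $\|v_h\|=1$, take $\|v_i\|$ strictly between the two ratios, and take $\|v_{i'}\|>0$ small. Set the other $v_k=0$, and let $\gamma_k=\frac12(\delta_{v_k}+\delta_{-v_k})$.

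For any signs $\epsilon_k$, the equal mixture of $(\epsilon_kv_k)_k$ and its negative is a coupling of $\gamma$. Optimal couplings are therefore supported on the signs that maximize
$$\Big\|\sum_k\lambda_k\epsilon_kv_k\Big\|^2=\sum_k\omega_k^2-\sum_{k<l}\omega_k\omega_l\epsilon_k\epsilon_l,\qquad\omega_k=\lambda_k\|v_k\|.$$
Among $i,i',h$, the index with the largest $\omega_k$ then has the opposite sign to the other two. This index is $h$ for one of $\lambda_j,\lambda_{j'}$ and $i$ for the other. So $\epsilon_i\epsilon_{i'}=1$ in one case and $-1$ in the other, and the pair couplings differ.

Now take any finitely supported dictionary $\sigma$ and a unit vector $e$. Set
$$\mu_k=(1-\eta)\sigma_k+\eta\,\gamma_k(\,\cdot-Re).$$
For a tuple $x$ of support points, let $D(x)$ be the set of its coordinates that lie in the translated part. We claim that for large $R$, independently of $\eta$, optimal couplings for $\lambda\in\{\lambda_j,\lambda_{j'}\}$ charge only tuples with $D(x)$ empty or full.

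Suppose a charged tuple has $k\in D(x)$ and $l\notin D(x)$. All translated parts have mass $\eta$, so some charged tuple $y$ has $l\in D(y)$ and $k\notin D(y)$. Exchange the coordinates in $E=D(x)\setminus D(y)$ between $x$ and $y$. Per unit of exchanged mass, the objective changes by
$$-2\Big\langle\sum_{q\in E}\lambda_q(x_q-y_q),\sum_{q\notin E}\lambda_q(x_q-y_q)\Big\rangle=2R^2\Big(\sum_{q\in E}\lambda_q\Big)\Big(\sum_{q\in D(y)\setminus D(x)}\lambda_q\Big)+O(R).$$
This is positive for large $R$, which proves the claim.

The translated part of an optimal coupling is thus, after normalization, a translate of an optimal coupling of $\gamma$. Hence $\pi_j^{ii'}\ne\pi_{j'}^{ii'}$. Letting $\eta\to0$ with $R$ fixed gives $\mu\to\sigma$, and density follows.

*$\mathcal I$ is dense.* Approximate a sliding dictionary by point clouds of growing size, and perturb their masses and locations to satisfy **A2** and **A3**. Then $a_{\max}\to0$. By Lemma 2(b), condition (4) eventually holds for all $i\ne i'$ and $j\ne j'$. Since $n-p+1\ge2$, Theorem 2(a) applies.

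*$\mathcal I$ is a $G_\delta$.* Measure distances between models by the bounded Lipschitz metric on atoms and a norm on weights. For $r\in\mathbb N$, let $\mathcal B_r$ be the set of $\mu$ for which some data explained by $(\mu,\Lambda)$ are also explained by a model that has second moments at most $r$ and lies at distance at least $1/r$ from every relabeling of $(\mu,\Lambda)$. The complement of $\mathcal I$ is $\bigcup_r\mathcal B_r$.

Let $\mu^\ell\in\mathcal B_r$ converge to $\mu$. By Lemma 2(a), the corresponding data converge in $W_2$, along a subsequence, to data explained by $(\mu,\Lambda)$. By tightness, the competing models converge weakly along a further subsequence. Their limit explains the same data by Lemma 2(c), and it retains the moment and distance bounds. So $\mathcal B_r$ is closed. ∎

### B.5 Proof of Corollary 1

By Fact 3, the barycenter covariance $S(\lambda)$ minimizes
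$$\operatorname{Tr}S-2\sum_i\lambda_i\operatorname{Tr}(S_i^{1/2}SS_i^{1/2})^{1/2}$$
over positive definite $S$. This function is analytic and has a positive definite Hessian. Indeed, in an eigenbasis of a positive definite $A$ with eigenvalues $\alpha_k$, the second derivative of $\operatorname{Tr}A^{1/2}$ in a symmetric direction $H\ne0$ is
$$-\sum_{k,l}\frac{H_{kl}^2}{2\sqrt{\alpha_k\alpha_l}\,(\sqrt{\alpha_k}+\sqrt{\alpha_l})}<0.$$
By the implicit function theorem, $S(\lambda)$ is continuous on $\Delta^p$ and analytic in its relative interior.

Let $T_i(\lambda)$ be the optimal map from the barycenter to $\mu_i$. By Proposition 1, the pair coupling for positive $\lambda$ is induced by the matrix $D(\lambda)=T_{i'}(\lambda)T_i(\lambda)^{-1}$. At vertices $i$ and $h$ of the simplex, $D$ equals $T_i^{i'}$ and $T_h^{i'}\circ T_i^h$ respectively. So $D$ is not constant, and by analyticity $D(\lambda)\ne D(\lambda')$ for almost every pair $(\lambda,\lambda')$. This proves sliding. The claim about $\mu^\ell$ follows from Lemma 2(b) and Theorem 2(a).

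Finally, $T_h^{i'}\circ T_i^h-T_i^{i'}$ is analytic in the covariances. For $d\ge2$ and $h\notin\{i,i'\}$, take $S_h=I$ and noncommuting $S_i,S_{i'}$. Then $T_h^{i'}\circ T_i^h=S_{i'}^{1/2}S_i^{-1/2}$ is not symmetric, whereas $T_i^{i'}$ is. The difference therefore vanishes only on a null set. ∎

### B.6 Proof of Theorem 3

A competing model of either kind gives a representation
$$\mathbf Y_j=\sum_k\lambda'_{jk}Q_{jk}\mathbf X_k'$$
with permutation matrices $Q_{jk}$ and $\mathbf X_k'\in\mathbb R^{m\times d}$. For $m$-point barycenters this is (5). For barycenters (1), Proposition 1 shows that every atom in use is the image of some $\nu_j$ under a map. It is therefore an $m$-point cloud, and (3) gives the representation. Terms with zero weight are filled in arbitrarily.

Let $L=L(\Lambda)$ be the $nm\times pm$ matrix with blocks $\lambda_{ji}P_{ji}$, and let $L'$ have blocks $\lambda'_{jk}Q_{jk}$. Stacking the atoms gives $L\mathbf X=L'\mathbf X'$. Put
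$$\delta=\lfloor n(p-1)/d\rfloor,\qquad\Pi^i_{jj'}=P_{j'i}P_{ji}^\top.$$
For permutation matrices $A,B$, the rank of $A-B$ is $m$ minus the number of cycles of $B^\top A$. This is at least half the number of points on which they differ. Hence (6) gives $m>n\delta$ and
$$\operatorname{rank}(\Pi^i_{jj'}-\Pi^{i'}_{jj'})=\operatorname{rank}(P_{ji}^\top P_{ji'}-P_{j'i}^\top P_{j'i'})>n\delta\qquad(i\ne i',\ j\ne j').\tag{8}$$

We use **A4** as follows. Multiply the rows of $\Lambda$ by $n$ numbers that are algebraically independent over $\mathbb Q(\Lambda)$. The resulting $np$ entries are algebraically independent over $\mathbb Q$. Consequently:

> $(\ast)$ If a zero set of rational polynomials in $\mathbb C^{n\times p}$ contains $\Lambda$ and is invariant under nonzero row scalings, then it is all of $\mathbb C^{n\times p}$.

For a partition $J_1,\dots,J_p$ of $\{1,\dots,n\}$ into nonempty sets, let $\Lambda^0_{ji}$ be the indicator of $j\in J_i$. The matrices $\Lambda^0$ and $L(\Lambda^0)$ have full column rank. By $(\ast)$, so do $\Lambda$ and $L$.

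Given permutation matrices $Q_1,\dots,Q_n$ and $\beta\in\mathbb C^n$, write $[L\mid\beta Q]$ for $L$ with the extra block column $(\beta_jQ_j)_j$.

**Lemma 4.** *Let $\beta\ne0$ be supported in $J$, and suppose that $\operatorname{rank}[L\mid\beta Q]\le pm+r$ with $r<m$. For every partition as above, some $J_i$ meets $J$ and satisfies*
$$\operatorname{rank}(Q_{j'}Q_j^\top-\Pi^i_{jj'})\le r\quad\text{for all }j,j'\in J_i.$$

*Proof.* Consider the complex weight matrices for which some nonzero $\beta$ supported in $J$ satisfies the rank bound. The minors are homogeneous in $\beta$, so by Fact 1 these matrices form a zero set of rational polynomials. This set is invariant under row scalings, because $\beta$ can be scaled in the same way. By $(\ast)$ it contains $\Lambda^0$, with some $\beta^0\ne0$ supported in $J$.

Choose $j$ with $\beta^0_j\ne0$, and let $J_i$ be the part containing $j$. For another $j'\in J_i$, subtract $\Pi^i_{jj'}$ times block row $j$ from block row $j'$. This clears the first $pm$ columns of that block row, while those columns still have rank $pm$. Hence
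$$\operatorname{rank}(\beta^0_{j'}Q_{j'}Q_j^\top-\beta_j^0\Pi^i_{jj'})\le r.$$
Since $r<m$, we have $\beta^0_{j'}\ne0$. Moreover, the permutation matrix $Q_jQ_{j'}^\top\Pi^i_{jj'}$ has an eigenvalue of multiplicity at least $m-r$. Each cycle contributes at most one to that multiplicity. So there are at least $m-r$ cycles, which is the claimed bound. As $\beta^0$ is nonzero throughout $J_i$, the argument covers every pair in $J_i$. ∎

*Step 1: the ranges nearly agree.* Choose $H_0$, with entries in $\mathbb Q(\Lambda')$, whose rows span the left kernel of $L'$. Then $H_0L\mathbf X=0$. The rows of $\Lambda'$ sum to one, so Lemma 1 applies with $K=\mathbb Q(\Lambda)$ and $t=n(p-1)$. It gives
$$\operatorname{rank}[L\mid L']-\operatorname{rank}L'=\operatorname{rank}(H_0L)\le\delta.\tag{9}$$
In particular $\operatorname{rank}L'\ge pm-\delta>(p-1)m$, so no column of $\Lambda'$ is zero. Fix $k$, and write $\beta_j=\lambda'_{jk}$ and $Q_j=Q_{jk}$. By (9), $\operatorname{rank}[L\mid\beta Q]\le pm+\delta$.

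*Step 2: the competing atom follows one true atom.* Give a pair $\{j,j'\}$ the color $i$ if $\operatorname{rank}(Q_{j'}Q_j^\top-\Pi^i_{jj'})\le\delta$. This condition is symmetric in $j,j'$. By (8), each pair has at most one color.

For a sequence of disjoint pairs $e_1,\dots,e_p$, count the indices $i$ for which $e_i$ has color $i$. Extending the sequence to a partition and applying Lemma 4 shows that the count is at least one. For a uniformly random sequence, its mean is the fraction of pairs that are colored, which is at most one. The count is therefore always exactly one.

Let $e$ have color $i$, and let $e'$ be disjoint from $e$. Since $n\ge2p$, there is a sequence with $e$ in position $i$ and $e'$ in another position. Only position $i$ contributes to the count. After exchanging $e$ and $e'$, the count can remain one only if $e'$ has color $i$. Since $n\ge6$, any two pairs are both disjoint from some third pair. So all pairs have the same color $i=i(k)$.

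*Step 3: the weights are proportional.* Put $R=P_{1i}^\top Q_1$. Step 2 gives $\operatorname{rank}(Q_j-P_{ji}R)\le\delta$ for $j\ge2$. Replace these $Q_j$ by $P_{ji}R$, and multiply the last block column on the right by $R^\top$. This yields
$$\operatorname{rank}[L\mid(\beta_jP_{ji})_j]\le pm+n\delta.$$
Subtracting a multiple of block column $i$ replaces $\beta_j$ by $\tilde\beta_j=\beta_j-\beta_1\lambda_{ji}/\lambda_{1i}$, so that $\tilde\beta_1=0$.

Suppose $\tilde\beta\ne0$. Apply Lemma 4 to the permutations $(P_{ji})_j$, with $r=n\delta$ and $J=\{2,\dots,n\}$. Use a partition with $J_i=\{1\}$ and all other parts of size at least two. The conclusion contradicts (8). Hence $\lambda'_{jk}=c_k\lambda_{j,i(k)}$ for all $j$, with $c_k>0$.

*Step 4: the atoms agree.* Dividing its block columns by the $c_k$ turns $L'$ into a matrix over $\mathbb Q(\Lambda)$. Step 1 now applies with $t=0$, so the range of $L$ is contained in that of $L'$. By dimension, the two ranges are equal.

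For each $k$, with $i=i(k)$, the matrix $[L\mid(\lambda_{ji}Q_{jk})_j]$ thus has rank $pm$. By $(\ast)$, its rank remains at most $pm$ when $\Lambda$ is replaced by any $\Lambda^0$. Taking $j,j'\in J_i$ and eliminating as in Lemma 4 gives $Q_{j'k}=\Pi^i_{jj'}Q_{jk}$. So $R_k=P_{ji}^\top Q_{jk}$ does not depend on $j$. Injectivity of $L$ now gives
$$\mathbf X_i=\sum_{k:\,i(k)=i}c_kR_k\mathbf X_k'.$$
Every $\mathbf X_i$ is nonzero, so $k\mapsto i(k)$ is onto, and hence a bijection. The rows of $\Lambda$ and $\Lambda'$ sum to one and $\Lambda$ has rank $p$, so all $c_k=1$. Thus $\mathbf X_k'$ is a reordering of $\mathbf X_{i(k)}$, with the same weights. ∎

### B.7 Proofs of Corollaries 2 and 3

In Corollary 2, absolute continuity gives **A3** almost surely for all $m$. The empirical measures converge to the $\sigma_i$ in $W_2$ almost surely. By Lemma 2(b), the left side of (6) tends to infinity, while its right side is constant. ∎

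In Corollary 3, the loss of the true model tends to zero almost surely. So there are $\rho_j^\ell\in\operatorname{Bar}(\mu^\ell,\lambda_j^\ell)$ that converge to $\nu_j$ in $W_2$. By tightness, every subsequence of the models has a weakly convergent subsequence. Its limit explains $\nu$ by Lemma 2(c), and is therefore a relabeling of $(\mu,\Lambda)$. ∎

### B.8 Proof of Theorem 4

By Proposition 1, the map $s\mapsto\sum_i\lambda_{ji}X_i(s)$ is a bijection from $\Gamma_j$ to the support of $\nu_j$. Order $\Gamma_j$ as in the input. By Lemma 3(b), $w_j=B_j^{-1}a$.

*Step 1 finds $R_j=B_j^{-1}B_1$.* We have $w_j=B_j^{-1}B_1w_1$. By Cramer's rule, row $s$ of this identity gives an integer relation whose coefficients are $0/1$ determinants. Fact 2 therefore returns a relation $(c_0,\bar c)$ of $\ell_1$ norm at most $(N+1)2^{N/2}N^{N/2}$. With $e_s$ a standard basis vector, the integer row vector
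$$\det B_j\,\det B_1\,\big(c_0e_s^\top B_j^{-1}+\bar c^\top B_1^{-1}\big)$$
is orthogonal to $a$. Its entries are bounded by $(N+1)2^{N/2}N^{3N/2}\le(2N)^{2N}$, so it vanishes by **A2**. Thus $c_0\ne0$, and $-\bar c^\top/c_0$ is row $s$ of $B_j^{-1}B_1$.

*Step 2 finds the span of the atoms.* An additive function $f$ has values $B_j^\top\hat f$ on $\Gamma_j$, and $R_j^\top B_j^\top=B_1^\top$. So $\mathbf Z_j$ lists the values of $\sum_i\lambda_{ji}X_i$ on $\Gamma_1$. Since $\Lambda$ has rank $p$, the restrictions of $X_1,\dots,X_p$ to $\Gamma_1$ form a basis of $V$. The affine hull of the $\mathbf Z_j$ consists of the combinations whose coefficients sum to one.

*Step 3 isolates the atoms.* By **A5**,
$$K_{st}=\operatorname{span}\{X_i:s_i=t_i\}.$$
For every $i\ne i'$ there are $s,t\in\Gamma_1$ with $s_i=t_i$ and $s_{i'}\ne t_{i'}$. Otherwise the indicator of $s_{i'}=1$ would agree on $\Gamma_1$ with a function of $s_i$, contradicting the uniqueness of additive extensions. Hence the subspaces $K_{st}$ that contain $X_i$ intersect exactly in the line spanned by $X_i$.

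Suppose inductively that $U$ is spanned by some of the $X_i$. At the end of a pass, $W$ is also spanned by some of the $X_i$, and it contains an $X_i\notin U$. This $X_i$ belonged to $W$ throughout the pass, so every intersection with a $K_{st}$ containing $X_i$ was carried out. Therefore $W$ is the line spanned by $X_i$, and the recorded matrix is $X_i$ itself.

After $p$ passes, all the $X_i$ are recorded. Their laws under $w_1$ are the atoms, and the coordinates of $\mathbf Z_j$ in this basis are $\lambda_j$. The algorithm uses $nN$ lattice reductions and polynomially many Gaussian eliminations on rational data of polynomial length. ∎
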